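# A Short Proof of the Rank Limitation of Euclidean Co-Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Ferreira, Martins and Almeida on task-specific cross-lingual embeddings. The theorem says that, under Euclidean co-regularization, the optimal embeddings have rank at most the number of labels, and the learned classifier sees the label vectors only through their inner products. We stack the embeddings of the two languages and apply one orthogonal decomposition. This gives a single identity, from which every part of the theorem can be read. The argument takes no derivatives and inverts no matrices, and it works for an arbitrary loss.

## 1 Introduction

Word embeddings shared between two languages allow a classifier trained in one of them to be used in the other (Klementiev et al., 2012; Hermann and Blunsom, 2014). Ferreira et al. (2016) fit such embeddings directly to a task, by adding a supervised loss to a co-regularizer on parallel sentences. Their main theoretical result, Proposition 1 of their paper, shows that with the Euclidean co-regularizer there is no gain from having more embedding dimensions than labels.

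A much older line of work explains why quadratic penalties confine solutions to small subspaces. The representer theorem (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001) rests on splitting a solution into a part that the loss can see and an orthogonal remainder, which can only add to the penalty. Argyriou et al. (2009) characterized the matrix regularizers that admit such a theorem. More recently, Chaudhry (2026, Theorem 5.1) used the same splitting to bound the limiting rank of representations trained under a linear projection head.

Here we borrow that classical splitting, together with the usual passage to a Gram matrix. Our contribution is to apply it to *both languages at once*, with the label vectors in the role of the data points. Once the embedding matrices are stacked, the term that couples them is just part of a squared norm, and neither matrix has to be solved for.[^1] We invoke no representer theorem. The only tools are orthogonal decomposition in $\mathbb{R}^K$ and the square root of a positive semidefinite matrix.

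The proof also shows that the two statements about classifiers hold without the original rank assumption on the parallel corpus.

[^1]: The only earlier proof we know of is in App. A.1 of the supplement to Ferreira et al. (2016), which we were unable to consult. As we recall it, that proof eliminates the target embeddings in closed form and then solves a constrained least-norm problem for the source embeddings with Lagrange multipliers. This recollection is unverified, and nothing below depends on it.

## 2 Cross-Lingual Classification with a Joint Objective

We use the setting of Ferreira et al. (2016). There are $L$ labels, and the source and target vocabularies have sizes $V_{\mathrm S}$ and $V_{\mathrm T}$. Three objects are given:

1. A **parallel corpus** of $N$ sentence pairs, whose word counts form the columns of $\boldsymbol S\in\mathbb R^{V_{\mathrm S}\times N}$ and $\boldsymbol T\in\mathbb R^{V_{\mathrm T}\times N}$.
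2. A **loss** $\mathcal L:\mathbb R^{V_{\mathrm S}\times L}\to\mathbb R$. The main example is the logistic loss on labeled source documents, but any function is allowed.
3. A fixed matrix $\boldsymbol V\in\mathbb R^{K\times L}$, whose columns are the **label vectors**.

The embeddings $\boldsymbol P\in\mathbb R^{V_{\mathrm S}\times K}$ and $\boldsymbol Q\in\mathbb R^{V_{\mathrm T}\times K}$ are chosen to minimize

$$
\mathcal F_{\boldsymbol V}(\boldsymbol P,\boldsymbol Q)=\mathcal L(\boldsymbol{PV})+\frac{\mu}{2N}\|\boldsymbol S^\top\boldsymbol P-\boldsymbol T^\top\boldsymbol Q\|_{\mathrm F}^2+\frac{\mu_{\mathrm S}}2\|\boldsymbol P\|_{\mathrm F}^2+\frac{\mu_{\mathrm T}}2\|\boldsymbol Q\|_{\mathrm F}^2, \tag{1}
$$

where $\mu,\mu_{\mathrm S},\mu_{\mathrm T}\ge0$. This is their Eq. 8 with the Euclidean co-regularizer.

The **classifier** produced by $(\boldsymbol P,\boldsymbol Q)$ is the pair of weight matrices $(\boldsymbol{PV},\boldsymbol{QV})$, one for each language. We write $\mathcal C(\boldsymbol V)$ for the set of classifiers produced by minimizers of Eq. 1. Working with this set spares us from assuming that a minimizer exists or is unique.

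## 3 Stacking the Two Languages

Let

$$
\boldsymbol Z:=\begin{bmatrix}\boldsymbol P\\ \boldsymbol Q\end{bmatrix},\qquad
\boldsymbol A:=\begin{bmatrix}\sqrt{\mu/N}\,\boldsymbol S^\top&-\sqrt{\mu/N}\,\boldsymbol T^\top\\ \sqrt{\mu_{\mathrm S}}\,\boldsymbol I&\boldsymbol 0\\ \boldsymbol 0&\sqrt{\mu_{\mathrm T}}\,\boldsymbol I\end{bmatrix}.
$$

The classifier is now the single matrix $\boldsymbol{ZV}$. The three blocks of $\boldsymbol{AZ}$ give the three penalties in Eq. 1, so

$$
\mathcal F_{\boldsymbol V}(\boldsymbol Z)=\bar{\mathcal L}(\boldsymbol{ZV})+\tfrac12\|\boldsymbol{AZ}\|_{\mathrm F}^2, \tag{2}
$$

where $\bar{\mathcal L}$ applies $\mathcal L$ to the first $V_{\mathrm S}$ rows of its argument.

**Nondegenerate Penalties.** We call the penalty *nondegenerate* if $\boldsymbol{AZ}=\boldsymbol 0$ implies $\boldsymbol Z=\boldsymbol 0$. This holds if $\mu_{\mathrm S},\mu_{\mathrm T}>0$. It also holds if $\mu_{\mathrm S},\mu>0$ and $\boldsymbol T$ has full row rank: the second block forces $\boldsymbol P=\boldsymbol 0$, and the first then forces $\boldsymbol T^\top\boldsymbol Q=\boldsymbol 0$, hence $\boldsymbol Q=\boldsymbol 0$.

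## 4 The Limitation of Euclidean Co-Regularization

We state the theorem in a slightly stronger form than the original, keeping the numbering of its parts.

**Proposition 1** (after Ferreira et al., 2016). *For every $\boldsymbol V\in\mathbb R^{K\times L}$:*

1. *Some $\boldsymbol V'\in\mathbb R^{K'\times L}$ with $K'\le L$ satisfies $\mathcal C(\boldsymbol V')=\mathcal C(\boldsymbol V)$.*
2. *The set $\mathcal C(\boldsymbol V)$ is determined by the Gram matrix $\boldsymbol G:=\boldsymbol V^\top\boldsymbol V$.*
3. *Each classifier in $\mathcal C(\boldsymbol V)$ is produced by a minimizer with $\operatorname{rank}(\boldsymbol P^*)\le L$ and $\operatorname{rank}(\boldsymbol Q^*)\le L$. If the minimizer is unique, or if the penalty is nondegenerate, then every minimizer obeys these bounds.*

*Proof.* Split each row of $\boldsymbol Z$ into a combination of the label vectors and a remainder orthogonal to all of them:

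$$
\boldsymbol Z=\boldsymbol B\boldsymbol V^\top+\boldsymbol E,\qquad \boldsymbol{EV}=\boldsymbol 0,\qquad \boldsymbol B\in\mathbb R^{(V_{\mathrm S}+V_{\mathrm T})\times L}.
$$

Then $\boldsymbol{ZV}=\boldsymbol{BG}$ and $\boldsymbol{ZZ}^\top=\boldsymbol{BGB}^\top+\boldsymbol{EE}^\top$. Since $\|\boldsymbol{AZ}\|_{\mathrm F}^2=\operatorname{tr}(\boldsymbol{AZZ}^\top\boldsymbol A^\top)$, Eq. 2 becomes

$$
\mathcal F_{\boldsymbol V}(\boldsymbol Z)=\underbrace{\bar{\mathcal L}(\boldsymbol{BG})+\tfrac12\operatorname{tr}(\boldsymbol{ABGB}^\top\boldsymbol A^\top)}_{=:\ \Phi_{\boldsymbol G}(\boldsymbol B)}+\tfrac12\|\boldsymbol{AE}\|_{\mathrm F}^2. \tag{3}
$$

Here $\boldsymbol B$ and $\boldsymbol E$ vary independently, and $\boldsymbol E=\boldsymbol 0$ is allowed. So $\boldsymbol Z$ is optimal exactly when $\boldsymbol B$ minimizes $\Phi_{\boldsymbol G}$ and $\boldsymbol{AE}=\boldsymbol 0$.

Hence $\mathcal C(\boldsymbol V)=\{\boldsymbol{BG}:\boldsymbol B\text{ minimizes }\Phi_{\boldsymbol G}\}$, which proves part 2. Part 1 follows, because the $L\times L$ matrix $\boldsymbol V':=\boldsymbol G^{1/2}$ also has Gram matrix $\boldsymbol G$.

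For part 3, let $\boldsymbol Z$ be optimal. Then $\boldsymbol{BV}^\top$ is optimal too, and it produces the same classifier. Both of its blocks have rank at most $L$, since $\boldsymbol B$ has $L$ columns. Uniqueness gives $\boldsymbol Z=\boldsymbol{BV}^\top$, and so does nondegeneracy, because $\boldsymbol{AE}=\boldsymbol 0$. ∎

**Relation to the Original Statement.** Ferreira et al. assume that $\boldsymbol T$ has full row rank, and they speak of *the* optimal embeddings. Parts 1 and 2 above need neither the rank assumption nor uniqueness. When the optimum is unique, part 3 is their rank bound, for all values of the constants.

Their bound could also be read as a claim about every minimizer, with no uniqueness presumed. Under their assumption on $\boldsymbol T$, §3 and part 3 prove this claim whenever $\mu_{\mathrm S}>0$ and $\mu+\mu_{\mathrm T}>0$. For all other constants that reading is false, so no strength is lost by leaving them out:

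**Proposition 2.** *Suppose that $\mu_{\mathrm S}=0$ or $\mu=\mu_{\mathrm T}=0$. Then there is an instance of Eq. 1, with logistic loss and with $\boldsymbol T$ of full row rank, in which some minimizer has an embedding matrix of rank $L+1$.*

*Proof.* The instance is constructed in App. A. ∎

**Weighted Norms and More Languages.** Eq. 3 does not use the entries of $\boldsymbol A$. Proposition 1 therefore also holds for a Mahalanobis-type co-regularizer $\|\boldsymbol M(\boldsymbol S^\top\boldsymbol P-\boldsymbol T^\top\boldsymbol Q)\|_{\mathrm F}^2$, which only multiplies the first block row of $\boldsymbol A$ by $\boldsymbol M$. It holds as well for several target languages: stack all the embedding matrices in $\boldsymbol Z$, and give $\boldsymbol A$ one block row per penalty.

**Other Norms.** The proof uses the Euclidean norm to ensure that discarding $\boldsymbol E$ never raises the penalty. This fails for the $\ell_1$-norm. Projecting $(5/2,0)$ onto the label vector $(2,1)$ gives $(2,1)$, and the norm grows from $5/2$ to $3$. Ferreira et al. show in a separate result, which we do not reprove, that the theorem itself fails for that co-regularizer.

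## 5 Conclusions

We proved the rank limitation of Euclidean co-regularizers from one identity. After the languages are stacked, the objective splits into a term that involves the label vectors only through their Gram matrix, and a nonnegative penalty on the directions orthogonal to them. The first term gives the two statements about classifiers, and the second gives the rank bound.

## A Proof of Proposition 2

Take $N=V_{\mathrm T}=L+1$ and $\boldsymbol T=\boldsymbol I_{L+1}$. Take $V_{\mathrm S}=L+2$, and let $\boldsymbol S$ have ones in its first row and zeros elsewhere.

Let the labeled data be one document repeated $L$ times, once with each label. If the model assigns probabilities $p_1,\dots,p_L$ to the labels of this document, the logistic loss is $-\frac1L\sum_y\log p_y$. By Jensen's inequality this is at least $\log L$, and equality holds when $\boldsymbol{PV}=\boldsymbol 0$. So any pair with $\boldsymbol{PV}=\boldsymbol 0$ and zero penalty is a minimizer.

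Now set $K=2L+1$ and

$$
\boldsymbol V=\begin{bmatrix}\boldsymbol I_L\\ \boldsymbol 0\end{bmatrix}\in\mathbb R^{K\times L},\qquad \boldsymbol D=\begin{bmatrix}\boldsymbol 0&\boldsymbol I_{L+1}\end{bmatrix}\in\mathbb R^{(L+1)\times K},
$$

so that $\boldsymbol{DV}=\boldsymbol 0$ and $\operatorname{rank}(\boldsymbol D)=L+1$.

- If $\mu=\mu_{\mathrm T}=0$, take $\boldsymbol P=\boldsymbol 0$ and $\boldsymbol Q=\boldsymbol D$.
- If $\mu_{\mathrm S}=0$, take $\boldsymbol Q=\boldsymbol 0$ and let $\boldsymbol P$ be $\boldsymbol D$ with a zero row added on top. Then $\boldsymbol S^\top\boldsymbol P=\boldsymbol 0$.

In both cases $\boldsymbol{PV}=\boldsymbol 0$ and all three penalties vanish. The pair is therefore a minimizer, and one of its matrices has rank $L+1$. ∎
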